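# The Price of Continuity in Reach-avoid Controller Synthesis for Single Integrators and MIMO Systems with Mixed Relative Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth reach-avoid certificate guarantees that the target is reached eventually. We ask how soon. Consider a single integrator with unit speed limit, a connected safe set of dimension $m\ge2$ with compact closure and smooth boundary, and an open target. Let $d(y)$ be the minimum arrival time and $D$ its maximum. We construct one smooth static controller, together with a certificate, that arrives from every safe state within $2mD+\varepsilon$. If one of $q\ge2$ such controllers may be selected at the initial time, the bound becomes $(2\lfloor m/q\rfloor+1)d(y)+\varepsilon$. Over Riemannian output spaces neither constant can be lowered, even by time-varying or dynamic continuous feedback. In Euclidean space the first cannot be lowered below $2m-1$, and the second is optimal whenever $q$ does not divide $m$. Backstepping transfers the Euclidean upper bounds to multi-input multi-output systems with mixed relative degrees, on compact sets of initial states, provided that the inputs are unconstrained and the internal dynamics do not escape in finite time.

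## I. Introduction

Safety-critical tasks usually come with deadlines. Hamilton–Jacobi reachability [1] gives the best possible arrival time, but the optimal feedback is generally discontinuous. Certificate-based design instead produces continuous controllers whose correctness follows from a few inequalities. A designer choosing between the two needs to know how much time is lost by insisting on continuity.

Exponential control guidance-barrier functions (ECGBFs) [2] certify safety and reachability with a single function. Building on safe backstepping [3], [4], Ding, Yuan and Deka [5] lift an ECGBF for a single integrator to a multi-input multi-output (MIMO) system with mixed relative degrees. Input constraints are incorporated in [6]. The theorems in these works assume that the single-integrator certificate exists, and they do not compare the resulting arrival time with the optimum.

The familiar limitations of continuous feedback are qualitative. Navigation functions leave an exceptional set of states that never arrive [7]. Attitude cannot be globally stabilized by continuous static feedback [8], and related obstructions apply to safety [9], [10]. Discontinuous patchy feedback, by contrast, can be nearly time-optimal [11].

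A reach-avoid task only requires a visit to the target. For the single integrator we show that topology never prevents this, but it does force detours. Place an arbitrarily small obstacle in the plane at distance $R$ from the target. Between the states that arrive by passing on its left and those that arrive by passing on its right, some trajectory narrowly misses the target by one route. It then returns around the obstacle and arrives by the other, having travelled about $3R$. Higher-dimensional obstacles can force more near misses. Our main result is that the dimension alone limits the total cost.

The closest quantitative work lies outside feedback design. Topological complexity [12] counts the continuous rules needed by a motion planner. In [13] the cut locus is used to minimize their average path length, which leaves the worst case uncontrolled. Rotman [14] proved that every point of a closed Riemannian $m$-manifold carries a geodesic loop of length at most $2m$ times the diameter. Nabutovsky, Rotman and Sabourau [15] construct sweepouts by curves whose lengths are bounded in terms of dimension and diameter. Those curves may cross, whereas ours must be the orbits of one smooth vector field.

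This paper makes three contributions, under the assumptions of Section II.

- For the single integrator we construct a certificate for the entire safe set whose deadline is arbitrarily close to $2m$ times the optimal worst-case time, or better. A library of $q\ge2$ certificates achieves the factor $2\lfloor m/q\rfloor+1$ at every initial state, up to an arbitrarily small additive error.
- We transfer these bounds, on both time and output path length, to MIMO systems with mixed relative degrees, unconstrained inputs and compact sets of initial states.
- We prove a lower bound for all continuous closed loops. Both constants are optimal over Riemannian output spaces. In $\mathbb R^m$ the first is optimal to within one, and the second is optimal when $q$ does not divide $m$.

*Notations:* The interior, closure and boundary of a set $S$ are $S^\circ$, $\overline S$ and $\partial S$. A vector field $X$ has flow $X^t$ and Lie derivative $\mathcal L_X$, and $\phi_*X$ is its image under a diffeomorphism $\phi$. Smooth means $C^\infty$. Cohomology is singular, with coefficients in $\mathbb Z_2$.

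## II. Preliminaries and Background

Let the output space $\mathcal Y$ be a Riemannian manifold of dimension $m\ge2$. The main case is $\mathcal Y=\mathbb R^m$, and the general case allows outputs such as attitudes. We begin with the single integrator

$$\dot y=v,\qquad |v|\le1. \tag{1}$$

**Assumption 1.**

- The safe set is $\mathcal C=\{\psi_0>0\}$, where $\psi_0$ is smooth and $d\psi_0\ne0$ wherever $\psi_0=0$.
- $\mathcal C$ is connected and $\overline{\mathcal C}$ is compact. The boundary may be empty.
- The target $\mathcal T\subset\mathcal C$ is open and nonempty.

Let $d(y)$ be the infimum of the lengths of paths in $\overline{\mathcal C}$ from $y$ to $\mathcal T$, and put $D=\max_{\overline{\mathcal C}}d$. Thus $d$ is the minimum-time function of (1).

**Problem 1** (Reach-avoid synthesis with deadlines). Design $q$ continuous controllers. One of them is selected at time zero, as an arbitrary function of the initial state, and is then kept. It must bring the output to $\mathcal T$ without first leaving $\mathcal C$. How small can the guaranteed arrival time be, relative to $d$ and $D$?

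### A. Reach-avoid Certificates

Following [2], a function $\Psi$ is an *ECGBF* if, for some $\lambda>0$, the inequality $\sup_u\dot\Psi\ge\lambda\Psi$ holds on the closure of the part of $\{\Psi>0\}$ outside the target. We add a second function to record the deadline.

**Definition 1.** A *timed certificate* is a triple $(k,\psi,W)$, consisting of a smooth vector field and two smooth functions on $\mathcal Y$, such that $\{\psi>0\}=\mathcal C$ and, for some $\lambda>0$,

$$|k|<1,\quad W>0\quad\text{on }\overline{\mathcal C},\qquad\quad \mathcal L_k\psi>\lambda\psi,\quad \mathcal L_kW<-1\quad\text{on }\overline{\mathcal C}\setminus\mathcal T. \tag{2}$$

In this case $\psi$ is an ECGBF for (1). Under $v=k(y)$, a trajectory from $y\in\mathcal C$ stays in $\mathcal C$ until it enters $\mathcal T$, and it enters before time $W(y)$.

### B. Feedback Linearization

For $\mathcal Y=\mathbb R^m$ we also consider the smooth MIMO system

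$$\dot x=f(x)+\sum_{j=1}^m g_j(x)u_j,\qquad y=h(x),\qquad u\in\mathbb R^m. \tag{3}$$

It has vector relative degree $\{\gamma_1,\dots,\gamma_m\}$ on an open set if, on that set, $\mathcal L_{g_j}\mathcal L_f^sh_i=0$ for $s<\gamma_i-1$ and the matrix $A=(\mathcal L_{g_j}\mathcal L_f^{\gamma_i-1}h_i)_{ij}$ is invertible [16]. Put $\eta=(\mathcal L_f^sh_i)_{i\le m,\ 0\le s<\gamma_i}$. The feedback

$$u=A(x)^{-1}\big(v-(\mathcal L_f^{\gamma_i}h_i(x))_{i\le m}\big) \tag{4}$$

turns the dynamics of $\eta$ into the integrator chains $y_i^{(\gamma_i)}=v_i$, with $v$ now unconstrained.

**Assumption 2.** System (3) has a fixed vector relative degree on a neighborhood of $h^{-1}(\overline{\mathcal C})$. Under (4), no solution escapes in finite time while $y\in\overline{\mathcal C}$ and $\eta,v$ remain bounded.

## III. Reach-avoid Synthesis with Deadlines

The construction starts from a set $E$ made of nearly shortest paths to the target, and a vector field whose orbits reach $E$ almost immediately. A diffeomorphism then squeezes $E$ into the target, so that each passage through a thin shell at $\partial E$ becomes a trip of length at most about $D$. An orbit tangent to $\partial E$ becomes a near miss, which costs two trips. General position limits the number of tangencies.

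### A. Squeezing a Star Body into the Target

In this subsection $N\subset\mathcal Y$ is a compact $m$-dimensional submanifold with smooth, possibly empty, boundary. The set $O\subset N^\circ$ is open and meets every component of $N$, and $d_N$ is the distance to $O$ along paths in $N$. Vector fields are smooth on a neighborhood of $N$. We fix a closed embedding of $\mathcal Y$ in a Euclidean space, so that polynomials on $\mathcal Y$ make sense.

**Lemma 1.** Let $N_0\subset N^\circ$ be compact and $\varepsilon>0$. There are a finite set $P\subset O$ and disjoint coordinate charts $G_p\subset N^\circ$, each star-shaped about its origin $p\in P$, with the following properties. Write $G=\bigcup_pG_p$, and let $r$ be the Euclidean norm of the coordinates.

(a) On $G$ we have $r<d_N+\varepsilon$, and the radial field $\partial_r$ has length at most one in $\mathcal Y$.

(b) $N_0\setminus G$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{m-1}$.

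*Proof.* Paths can be pushed off $\partial N$ with arbitrarily small change of length. By compactness, there are a finite set $P\subset O$ and a compact set $N_1\subset N^\circ$ such that each $y\in N_0$ is joined to $P$ within $N_1$ by a path shorter than $d_N(y)+\varepsilon$. Multiply the metric of $N^\circ$ by a smooth factor that is at least one, equals one on $N_1$, and makes the metric complete. Let $r_p$ and $\operatorname{Cut}(p)$ be the distance from $p$ and its cut locus in the new metric. Define

$$G_p=\{y\in N^\circ\setminus\operatorname{Cut}(p):\ r_p(y)<d_N(y)+\varepsilon,\ \ r_p(y)<r_{p'}(y)\text{ for all }p'\in P\setminus\{p\}\}.$$

Along a minimizing geodesic toward $p$, the function $r_p$ decreases at unit rate, while $d_N$ and $r_{p'}$ decrease at most at unit rate. Hence the open set $G_p$ is star-shaped in normal coordinates at $p$, and (a) holds.

A point of $N_0\setminus G$ lies on a cut locus, or in a set $\{r_p=r_{p'}<\infty\}$ away from both cut loci. The latter is a smooth hypersurface, since equal distances and equal gradients would force $p=p'$. Itoh and Tanaka [17] proved that, on a complete smooth Riemannian manifold, the distance from $p$ to its cut point is a locally Lipschitz function of the unit direction wherever it is finite. This gives (b). ∎

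Write $s\cdot y$ for scalar multiplication in these charts. A *star body* is a compact subset of $G$ of the form $E=\{r\le b\}$, where $b$ is a smooth positive function of the direction in each chart. Its *gauge* is $\beta=r/b$. For $y\in E\setminus P$, let $\hat y\in\partial E$ be the endpoint of the ray through $y$.

Every compact subset of $G$ lies in the interior of a star body. Indeed, its radial extent is upper semicontinuous, that of $G$ is lower semicontinuous, and a smooth function fits strictly between them.

Call a field $X$ *$\delta$-short for $E$* if it is transverse to $\partial N$ and every forward orbit from $N$ enters $E^\circ$ or leaves $N$, in finite time, after travelling less than $\delta$. By compactness this property survives $C^1$-small perturbations. Such a field has no zero or closed orbit in $N\setminus E^\circ$.

The *transit arc* of $y\in N\setminus E^\circ$ is its maximal forward orbit segment in $N\setminus E^\circ$. It is a point or a compact embedded arc. A *contact* is a time at which this arc lies on $\partial E$, and its *order* $n$ is the order of vanishing of $t\mapsto\beta(X^t(y))-1$ there. Put

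$$\nu_X(y)=\sum_{\text{contacts}}(n-1).$$

The first inequality below is the tangency count familiar from traversally generic flows [18]. We also need a joint version for several fields, so we prove both.

**Lemma 2.** Fields $X_1,\dots,X_q$ that are $\delta$-short for $E$ have arbitrarily $C^1$-small perturbations satisfying

$$\nu_{X_i}\le m-1\ \text{ on }N\setminus E^\circ\text{ for every }i,\qquad \sum_{i=1}^q\nu_{X_i}\le m\ \text{ on }N\setminus E. \tag{5}$$

*Proof.* Choose a field $V$, compactly supported in $G\setminus P$, with $\mathcal L_V\beta=1$ near $\partial E$. Consider polynomials $Q$ of a fixed degree, large enough that jets of order $m+1$ can be prescribed at any $m+2$ distinct points. For small $Q$, the map $H_Q(y)=V^{Q(y)}(y)$ is a diffeomorphism $C^2$-close to the identity, and $\beta\circ H_Q=\beta+Q$ near $\partial E$.

Replace $X_i$ by $(H_{Q_i})_*X_i$. The new orbit of $y$ is $H_{Q_i}\circ c_i$, where $c_i(t)=X_i^t(H_{Q_i}^{-1}(y))$. A contact of order at least $n$ imposes $n$ equations: the function $(\beta+Q_i)\circ c_i-1$ and its first $n-1$ derivatives vanish.

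Suppose the second inequality fails at $y$. Among the $q$ transit arcs we can select $s\le m+1$ contacts, of orders at least $n_1,\dots,n_s\ge2$, with $\sum_l(n_l-1)=m+1$. This gives $m+s+1$ equations in $y$, the $s$ contact times and the parameters $(Q_i)$.

For each $i$, the point $c_i(0)$ and the selected points of $c_i$ are distinct, and we restrict to the open set where this holds. Adding to $Q_i$ a polynomial that vanishes at $c_i(0)$ leaves $c_i$ unchanged. Since $\dot c_i\ne0$, such additions vary the left sides of the equations independently. The solutions therefore form a manifold whose dimension is one less than that of the parameter space. Its projection to the parameter space has measure zero.

If the first inequality fails, select $s$ contacts on one arc with $\sum_l(n_l-1)=m$. Take as unknowns the first selected point of $c_i$ and the $s-1$ time differences. There are $m+s-1$ unknowns and $m+s$ equations, so the same argument applies. Only finitely many patterns of contacts occur, and hence (5) holds for almost all small $(Q_i)$. ∎

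We now define the squeeze. Choose $s_0\in(0,1)$ with $s_0\cdot E\subset O$. For small $\kappa>0$, let $\theta_\kappa$ be smooth and nondecreasing, equal to $s_0$ on $[0,1-\kappa]$ and to $1$ on $[1,\infty)$. Set

$$\phi_\kappa(y)=\theta_\kappa(\beta(y))\cdot y\quad\text{on }E,\qquad \phi_\kappa(y)=y\quad\text{elsewhere}. \tag{6}$$

This map is linear near $P$, preserves rays, and has positive derivative along them. It is therefore a diffeomorphism. It sends the *core* $\{\beta\le1-\kappa\}$ into $O$.

Let $X$ be $\delta$-short for $E$. By compactness, for all small $\kappa$ each $X$-orbit reaches the core or leaves $N$ within length $\delta$ and within a time independent of $\kappa$. Thus $(\phi_\kappa)_*X$ has no zero in $N\setminus O$, and each of its orbits enters $O$ or leaves $N$. Let $L_\kappa(y)$ be the length travelled until this happens, and put

$$L^*(y)=\limsup_{\kappa\to0,\ y'\to y}L_\kappa(y'),$$

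where $y'=y$ is allowed.

**Lemma 3.** If $X$ is $\delta$-short for $E$ and $\nu_X\le m-1$, then:

(a) $L^*\le2m(\max d_N+\varepsilon)+\delta$ on $N$.

(b) $L^*(y)\le(2\nu_X(y)+1)(d_N(y)+\varepsilon+\delta)+\delta$ for $y\notin E$.

(c) $L^*(y)\le d_N(y)+\varepsilon$ if $y\in P$, or if $y\in E\setminus P$ and $\mathcal L_X\beta(\hat y)<0$.

*Proof.* Take $\kappa_j\to0$ and $y_j\to y$ realizing the upper limit, and abbreviate $\phi_{\kappa_j},\theta_{\kappa_j}$ to $\phi_j,\theta_j$. We may assume $y_j\notin O$, since otherwise the length is zero. In particular $y\notin P$.

Let $c_j:[0,t_j]\to N$ be the $X$-orbit of $z_j=\phi_j^{-1}(y_j)$, followed until it reaches the core or leaves $N$. Pass to a subsequence with $z_j\to z$ and $t_j\to t_*$. The orbits converge with all derivatives to an orbit $c$, and $c|_{[0,t_*]}$ is part of the transit arc of $z$. By (6), $z=y$ if $y\notin E$, and $z=\hat y$ if $y\in E$.

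Outside the shell $\{1-\kappa_j\le\beta\le1\}$, the curves $\phi_j\circ c_j$ and $c_j$ agree. Inside it, the velocity of $\phi_j\circ c_j$ is a uniformly bounded term plus a radial term. By Lemma 1(a), the radial term has length at most

$$r(c_j)\,\Big|\frac{d}{dt}\theta_j(\beta(c_j))\Big|.$$

The contacts of $c$ have finite order, so there are finitely many. The times that $c_j$ spends in the shell accumulate only at these contacts, so their total measure tends to zero.

Let $r_j$ be the maximum of $r$ on the part of $c_j$ in the shell, or zero if this part is empty. Let $J_j(\sigma)$ count the times at which $\beta(c_j)=\sigma$. Changing variables gives

$$L_{\kappa_j}(y_j)\le\operatorname{length}(c_j)+r_j\int_{1-\kappa_j}^1J_j(\sigma)\,\theta_j'(\sigma)\,d\sigma+o(1). \tag{7}$$

Near a contact of order $n$, the $n$th derivative of $\beta\circ c_j$ is nonzero for large $j$. By Rolle's theorem, that contact contributes at most $n$ to $J_j(\sigma)$. A contact in $(0,t_*)$ is a local minimum of $\beta\circ c$, so $n\ge2$ and $n\le2(n-1)$. A contact at either endpoint satisfies $n\le2(n-1)+1$. Hence, for large $j$ and all $\sigma\in[1-\kappa_j,1]$,

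$$J_j(\sigma)\le2\nu_X(z)+2\le2m,\qquad\text{and}\qquad J_j(\sigma)\le2\nu_X(z)+1\ \text{ if }z\notin\partial E.$$

Also $\int\theta_j'\le1$, $\operatorname{length}(c_j)\le\delta$ and $r<d_N+\varepsilon$. This proves (a). If $y\notin E$, then $c_j$ starts at $y_j$ for large $j$, so $r_j\le d_N(y_j)+\delta+\varepsilon$. This proves (b).

In case (c), the transit arc of $\hat y$ is a single point, so $t_*=0$. For large $j$ the function $\beta\circ c_j$ is strictly decreasing. The integral in (7) is then at most $\theta_j(\beta(z_j))=r(y_j)/r(z_j)$. Both $r_j$ and $r(z_j)$ tend to $r(\hat y)$, so $L^*(y)\le r(y)<d_N(y)+\varepsilon$. ∎

These pointwise estimates become uniform. If $F$ is continuous and $L^*<F$ on a compact set, then $L_\kappa<F$ there for all small $\kappa$. Otherwise a convergent sequence of counterexamples would contradict the definition of $L^*$. The same holds for a minimum over finitely many fields.

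**Lemma 4.** Prescribe "inward" or "outward" on each component of $\partial N$, and let $\varepsilon>0$. There is a field, transverse to $\partial N$ in the prescribed directions, whose orbits all enter $O$ or leave $N$ after travelling less than $2m\max d_N+\varepsilon$.

*Proof.* Take a field $X$ with the prescribed directions and finitely many zeros. Choose a collar of $\partial N$ so thin that $X$ crosses its levels transversally and orbit segments in its closure are shorter than $\varepsilon$. Let $N_0$ be the complement of the open collar. Apply Lemma 1 and put $\Sigma=N_0\setminus G$.

We first perturb $X$ so that $\Sigma$ contains no zero and no nonconstant orbit segment. Let $\pi$ be a tubular retraction onto $\mathcal Y$. For a small polynomial map $Q$ of degree at most $m$, with values in the ambient Euclidean space, put $F_Q(y)=\pi(y+Q(y))$. This embeds a neighborhood of $N$. Evaluation of $F_Q$ at any $m+1$ distinct points is a submersion in $Q$. Since $\Sigma$ has measure zero, $F_Q$ sends no zero of $X$ into $\Sigma$ for almost all $Q$.

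Now fix distinct rational times $t_0,\dots,t_m$, and consider the submersion

$$(Q,y)\longmapsto\big(F_Q(X^{t_l}(y))\big)_{l=0}^m$$

on the open set where these points are defined and distinct. By Lemma 1(b), $\Sigma^{m+1}$ is covered by countably many Lipschitz images of codimension $m+1$, and so is its preimage. Since $y$ has only $m$ coordinates, this preimage projects to a null set of parameters $Q$. There are countably many choices of times. Hence $(F_Q)_*X$ has both required properties for almost all small $Q$, and it retains the properties in the collar.

For this field, every zero lies in $G$. Every orbit leaves $N$ or reaches $N_0^\circ$ within length $\varepsilon$, and in the latter case it meets $G$ arbitrarily soon afterwards. By compactness the meeting points can be chosen in one compact subset of $G$. The field is therefore $2\varepsilon$-short for some star body. Apply Lemma 2 and Lemma 3(a), take $\kappa$ small, and rename $\varepsilon$. ∎

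### B. Certificates for the Single Integrator

Lemma 4 already gives one controller with the factor $2m$. To coordinate several controllers, we use it on a small scale to decide where their orbits may leave $E$, and then squeeze a second time.

**Theorem 1.** Under Assumption 1, for every $q\ge1$ and $\varepsilon>0$ there are timed certificates $(k_i,\psi_i,W_i)$, $i=1,\dots,q$, such that:

1. $W_i<2mD+\varepsilon$ on $\overline{\mathcal C}$, for every $i$.
2. $W_i<d+\varepsilon$ on $\overline{\mathcal C}$ outside a set of volume less than $\varepsilon$, for every $i$.
3. If $q\ge2$, then at every $y\in\overline{\mathcal C}$,
$$\min_iW_i(y)<\big(2\lfloor m/q\rfloor+1\big)\,d(y)+\varepsilon.$$

If $\mathcal Y=\mathbb R^m$ and $\psi_0$ is polynomial, all of $k_i,\psi_i,W_i$ can be chosen polynomial.

*Proof.* It suffices to obtain errors bounded by $\varepsilon$ times a constant depending only on $m$.

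*Step 1: fields with disjoint exits.* Apply Lemma 1 with $N=\overline{\mathcal C}$, $O=\mathcal T$, and $N_0$ the complement of a thin collar. Since $G$ has full measure in $N_0$, we can choose a star body $E$ such that $\operatorname{vol}(\overline{\mathcal C}\setminus E)<\varepsilon$ and every point of $\overline{\mathcal C}$ is within path distance $\varepsilon$ of $E$.

Choose pairwise disjoint open sets $S_1,\dots,S_q\subset\partial E$, each $\varepsilon$-dense for the path distance in $\partial E$, whose cones

$$\widehat S_i=\{y\in E\setminus P:\hat y\in S_i\}$$

have volume less than $\varepsilon$. Since $m\ge2$, small discs around disjoint finite nets will do. Decrease the radial function of $E$ smoothly, strictly over $S_i$ and nowhere else, to obtain a star body $E_i\subset E$. Put

$$N_i=\overline{\mathcal C}\setminus E_i^\circ,\qquad O_i=E^\circ\setminus E_i.$$

Every point of $N_i$ is within distance $2\varepsilon$ of $O_i$ along paths in $N_i$. Indeed, a point of $N_i\cap E^\circ$ is at distance zero. Any other point can travel to $\partial E$ and then along $\partial E$ to $S_i$.

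Lemma 4, applied to $(N_i,O_i)$, gives a field $X_i$ pointing into $\mathcal C$ along $\partial\mathcal C$ and into $E_i$ along $\partial E_i$. Extend it smoothly over $E_i$. An orbit that enters $O_i$ or leaves $N_i$ has entered $E^\circ$. Thus $X_i$ is $\delta$-short for $E$ in $\overline{\mathcal C}$, with $\delta=(4m+1)\varepsilon$.

The hypersurfaces $\partial E_i$ and $\partial E$ are tangent along $\partial E\setminus S_i$, so

$$\mathcal L_{X_i}\beta<0\quad\text{on the compact set }\partial E\setminus S_i. \tag{8}$$

By Lemma 2 we may also assume (5), while keeping shortness and (8).

*Step 2: arrival times.* Put $Y_i=(\phi_\kappa)_*X_i$, with a common small $\kappa$. Lemma 3(a) gives bound 1 for the lengths of its orbits up to entry into $\mathcal T$. Lemma 3(c) and (8) give bound 2 on the compact set $E\setminus\widehat S_i$, whose complement has volume less than $2\varepsilon$.

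For bound 3, a point of $E$ lies outside at least one of the disjoint cones $\widehat S_1,\widehat S_2$, and Lemma 3(c) applies. At a point $y\notin E$, (5) gives an index with $\nu_{X_i}(y)\le\lfloor m/q\rfloor$, and Lemma 3(b) applies.

Set $k_i=Y_i/\sqrt{|Y_i|^2+\zeta^2}$. Then $|k_i|<1$, and $|k_i|\to1$ uniformly on $\overline{\mathcal C}\setminus\mathcal T$ as $\zeta\to0$. For small $\zeta$, the arrival times $\tau_i$ therefore satisfy the three bounds strictly. Each $k_i$ points strictly inward on $\partial\mathcal C$. Extend it to $\mathcal Y$ with compact support.

*Step 3: certificates.* Drop the index $i$. Choose a smooth $\chi\ge0$ that is positive exactly on $\mathcal T$, and a constant $H>\sup\tau$. Define

$$I(t,y)=\int_0^t\chi(k^s(y))\,ds,\qquad w_\alpha(y)=\int_0^He^{-\alpha I(t,y)}\,dt.$$

The function $w_\alpha$ is smooth and positive. Differentiation along the flow gives

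$$\mathcal L_kw_\alpha=-1+e^{-\alpha I(H,\cdot)}+\alpha\chi w_\alpha .$$

Since $I(H,\cdot)$ has a positive minimum on $\overline{\mathcal C}$, we have $\mathcal L_kw_\alpha\to-1$ uniformly on $\overline{\mathcal C}\setminus\mathcal T$ as $\alpha\to\infty$.

Moreover, $w_\alpha$ decreases pointwise to $\tau$. Each bound in Step 2 is a strict bound by a continuous function on a compact set. The open sets on which it holds for $w_\alpha$, or for $\min_iw_{i,\alpha}$, increase with $\alpha$ and cover that compact set. So all three bounds hold for large $\alpha$. Then $W=(1+\varepsilon/H)w_\alpha$ satisfies $\mathcal L_kW<-1$ on $\overline{\mathcal C}\setminus\mathcal T$ for large $\alpha$, and exceeds $w_\alpha$ by at most $\varepsilon$.

Put $\psi=\psi_0e^{-aW}$. On $\overline{\mathcal C}\setminus\mathcal T$,

$$\mathcal L_k\psi-\psi\ge e^{-aW}\big(\mathcal L_k\psi_0+(a-1)\psi_0\big).$$

This is positive for large $a$, because $\mathcal L_k\psi_0>0$ on $\partial\mathcal C$. Thus (2) holds with $\lambda=1$.

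In the polynomial case, approximate $k$, $W$ and $e^{-aW/2}$ by polynomials in $C^1(\overline{\mathcal C})$. If $Q$ approximates the last of these, take $\psi=\psi_0Q^2$. All strict inequalities persist, and $\{\psi>0\}=\mathcal C$. ∎

The resulting selection rule is to use the controller with the smallest value of $W_i(y(0))$.

### C. Reach-avoid Backstepping

We next lift a timed certificate to (3). The lifted function has the form used in [3], [5]: an output certificate minus a quadratic tracking error. To preserve the deadline we make this error decay rapidly, as in safe velocity tracking [19].

**Theorem 2.** Let $\mathcal Y=\mathbb R^m$, and let Assumptions 1 and 2 hold. Let $(k,\psi,W)$ be a timed certificate, $\mathcal X_0\subset h^{-1}(\mathcal C)$ a compact set, and $\varepsilon>0$. Then (3) has an ECGBF $\Psi$ with

$$\mathcal X_0\subset\{\Psi>0\}\subset h^{-1}(\mathcal C),$$

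and a smooth static feedback with the following property. From each $x_0\in\mathcal X_0$ the output stays in $\mathcal C$ until it enters $\mathcal T$, and both the arrival time and the length of the output path are at most $W(h(x_0))+\varepsilon$.

*Proof.* For a gain $K\ge1$, consider the auxiliary system

$$\dot y_i=[k(y)]_i+\xi^i_1,\qquad \dot\xi^i_l=K(\xi^i_{l+1}-2\xi^i_l),\quad 1\le l<\gamma_i, \tag{9}$$

with the convention $\xi^i_{\gamma_i}=0$. Let $\mathcal D$ denote differentiation along (9). By induction on $s$,

$$\mathcal D^sy_i=K^{s-1}\xi^i_s+R^i_s,\qquad 1\le s\le\gamma_i.$$

Here $R^i_s$ depends smoothly on $y$ and on the variables $\xi^j_l$ with $l<s$, from all channels $j$. It is a polynomial in $K$ of degree at most $s-1$.

The map $(y,\xi)\mapsto\eta=(\mathcal D^sy_i)_{i\le m,\,0\le s<\gamma_i}$ is thus triangular in $s$, and is a global diffeomorphism. Its inverse is given recursively by $\xi^i_s=K^{1-s}(\mathcal D^sy_i-R^i_s)$. This formula shows that $|\xi|\le B_0$ on $\eta(\mathcal X_0)$, with $B_0$ independent of $K\ge1$.

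Apply (4) with $v_i=\mathcal D^{\gamma_i}y_i$, expressed as a function of $\eta$. In the coordinates $(y,\xi)$, the closed-loop dynamics of $\eta$ are exactly (9). Since $\xi^\top\dot\xi\le-K|\xi|^2$, we have $|\xi(t)|\le B_0e^{-Kt}$ from $\mathcal X_0$.

Define

$$\Psi=\psi(y)-\frac{|\xi|^2}{2\mu},$$

where $\mu$ is independent of $K$ and so large that $\Psi>0$ on $\mathcal X_0$. Choose $\sigma>0$ with $\mathcal L_k\psi\ge\lambda\psi+\sigma$ on $\overline{\mathcal C}\setminus\mathcal T$, and let $B$ bound $|\nabla\psi|$ and $|\nabla W|$ on $\overline{\mathcal C}$. For $K\ge\mu B^2/(4\sigma)$ and $y\in\overline{\mathcal C}\setminus\mathcal T$,

$$\dot\Psi\ge\lambda\psi+\sigma-B|\xi|+\frac K\mu|\xi|^2\ge\lambda\psi\ge\lambda\Psi.$$

Hence $\Psi$ is an ECGBF, and the output stays safe until arrival. Assumption 2 rules out earlier escape.

Before arrival, $\dot W\le-1+B|\xi|$ and $|\dot y|\le1+|\xi|$. The arrival time is therefore at most $W(h(x_0))+BB_0/K$, and the path length exceeds it by at most $B_0/K$. Take $K$ large. ∎

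### D. Unavoidable Detours

Let $Z\subset\mathcal C$ be a compact set of initial outputs. A *continuous closed loop* on $Z$ is a family of output curves $y(t;z)$, with $y(0;z)=z$, such that $y$ and $\partial_ty$ are jointly continuous. Its domain is a relatively open subset of $[0,\infty)\times Z$ whose time slices are empty or are intervals containing $0$.

This covers any plant with continuous dynamics and a $C^1$ output map under continuous static, time-varying or dynamic feedback. We require only unique solutions and a full initial state that depends continuously on $z$.

Let $\ell(z)$ be the length travelled until entry into $\mathcal T$. Set $\ell(z)=\infty$ if the curve is undefined, leaves $\mathcal C$ first, or never arrives. Under a unit speed limit, the arrival time is at least $\ell(z)$. The next proof combines the cup-product argument of Lusternik–Schnirelmann theory [20] with a subdivision by distance travelled.

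**Theorem 3.** Under Assumption 1, let $R>0$. Suppose that $\omega_1,\dots,\omega_c\in H^*(\mathcal C)$ restrict to zero on $\{y\in\mathcal C:d(y)<R\}$, and that their product restricts to a nonzero class on $Z$. Then for any $q$ continuous closed loops there is $z\in Z$ such that

$$\ell_i(z)\ge d(z)+2\lfloor c/q\rfloor R\qquad\text{for every }i=1,\dots,q.$$

*Proof.* Put $a=\lfloor c/q\rfloor$. The case $a=0$ follows from $\ell_i\ge d$. Suppose that $a\ge1$ and that the conclusion fails.

Each $z$ then has an index $i$ and a time $t$ at which the $i$th curve is in $\mathcal T$, has stayed in $\mathcal C$, and has travelled less than $d(z)+2aR$. These conditions are open in $z$. By compactness, $Z$ has a finite open cover $\{V_\alpha\}$, with an index $i_\alpha$ and a time $t_\alpha$ valid throughout $V_\alpha$, such that the continuous functions

$$e_\alpha(z)=\int_0^{t_\alpha}|\partial_ty_{i_\alpha}(t;z)|\,dt-d(z),\qquad z\in V_\alpha,$$

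take values in a common interval $[0,e_*]$ with $e_*<2aR$. Cover this interval by open intervals $I_1,\dots,I_a$, each shorter than $2R$. The $qa$ open sets

$$U_{ij}=\bigcup_{\alpha:\,i_\alpha=i}e_\alpha^{-1}(I_j)$$

cover $Z$.

On $U_{ij}$, average the times $t_\alpha$ by a partition of unity subordinate to this union. The result is a continuous function $t(z)$. It lies between two times at which $y_i(\cdot\,;z)$ is in $\mathcal T$ and between which the curve travels less than $2R$. Therefore $d(y_i(t(z);z))<R$.

The homotopy $(s,z)\mapsto y_i(s\,t(z);z)$ thus deforms $U_{ij}$, within $\mathcal C$, into $\{d<R\}$. Every $\omega_l$ restricts to zero on every $U_{ij}$. Since $qa\le c$, we can assign a different factor $\omega_l$ to each $U_{ij}$ and lift its restriction to $H^*(Z,U_{ij})$. The product of these lifts lies in $H^*(Z,\bigcup U_{ij})=0$. Hence $\omega_1\cdots\omega_c$ vanishes on $Z$, a contradiction. ∎

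**Remark 1.** For (1) in $\mathbb R^m$, the resulting deadline bound with $q=1$ also applies to robust discontinuous feedback. Suppose that a measurable $k$ with $|k|\le1$ meets a deadline along every solution of $\dot y\in\overline{\operatorname{co}}\,k(B(y,\rho))$, for some $\rho>0$. A mollification of $k$ is a smooth selection of this inclusion, so it meets the same deadline. Theorem 3 does not cover hybrid controllers that switch repeatedly.

## IV. Examples

We now evaluate the bounds analytically in three settings. The last two establish the optimality claims.

**Example 1** (One small obstacle). Let $\mathcal Y=\mathbb R^m$, and let $\mathcal T$ be convex. Suppose that $\mathcal C$ contains a sphere $Z$ of radius $\rho$ around an unsafe point $o$, and that $R=\operatorname{dist}(o,\mathcal T)>0$.

The generator of $H^{m-1}(\mathbb R^m\setminus\{o\})$ is nonzero on $Z$. It vanishes on the open $R$-neighborhood of $\mathcal T$, which is convex, omits $o$, and contains $\{d<R\}$. By Theorem 3, every continuous closed loop has some $z\in Z$ with

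$$\ell(z)\ge d(z)+2R\ge3R-\rho.$$

The forced detour $2R$ does not shrink with the obstacle.

**Example 2** (A Euclidean obstacle forcing $m-1$ near misses). Embed the torus $(S^1)^{m-1}$ as a hypersurface in the open unit ball of $\mathbb R^m$. Join a thin tubular neighborhood of it to the exterior of the closed ball by a narrow tube, and smooth the corners. The resulting connected open set $\Omega$ retracts onto the torus, by collapsing the tube and the exterior to a point. For small $\rho$ and $|o|=1-2\rho$, put

$$\mathcal C=B(0,1)\cap(o+\rho\Omega),\qquad \mathcal T=B(0,\rho),\qquad R=1-4\rho.$$

Let $Z$ be the scaled torus. Then $d\ge R$ on $Z$, and $D\le1+O(\rho)$.

Pull back the $m-1$ standard generators of $H^1(Z)$ by the retraction. Their product is nonzero on $Z$. They vanish on $\{d<R\}$, which lies in the ball $B(0,1-3\rho)\subset\mathcal C$. For any $q$ continuous closed loops, Theorem 3 gives $z\in Z$ with

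$$\min_i\ell_i(z)\ge d(z)+2\Big\lfloor\frac{m-1}q\Big\rfloor R.$$

As $\rho\to0$, the quantities $R$, $D$ and $d(z)$ all tend to one. So in $\mathbb R^m$ the constant $2m$ of Theorem 1 cannot be replaced by any number below $2m-1$. If $q$ does not divide $m$, then $\lfloor(m-1)/q\rfloor=\lfloor m/q\rfloor$, and the factor $2\lfloor m/q\rfloor+1$ is optimal.

The same conclusions hold for the output path lengths of integrator chains with any relative degrees, by taking the rest states over $Z$ as initial states.

**Example 3** (Attitude control). Let $\mathcal C=\mathcal Y=\mathbb{RP}^m$, with the round metric of diameter $\pi$. Let $\mathcal T$ be an open ball of radius $\rho<\pi$. Then $D=\pi-\rho$, and $\{d<D\}$ is an open cell. The generator $\omega$ of $H^1(\mathbb{RP}^m)$ vanishes on this cell, while $\omega^m\ne0$.

Theorem 3, with $Z=\mathcal C$, $c=m$ and $R=D$, gives a point $z$ with

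$$\min_i\ell_i(z)\ge d(z)+2\lfloor m/q\rfloor D.$$

Since $0\le d(z)\le D$, both constants in Theorem 1 are optimal, for every $m$ and $q$.

For $m=3$ this space is $SO(3)$, distance is rotation angle, and (1) is attitude kinematics with angular speed at most one. Discontinuous feedback can reach the target from every attitude in time $\pi-\rho$. Over continuous controllers, the infimum of the worst-case arrival time is exactly

$$6(\pi-\rho),$$

and smooth static controllers approach it. As the target shrinks, the optimal worst-case rotation therefore tends to three full turns.

## V. Conclusion

For the single integrator, one smooth certificate can cover any safe set satisfying Assumption 1 at a cost of a factor $2m$ in worst-case arrival time, up to an arbitrarily small error. An initial choice among $q\ge2$ certificates reduces the factor to $2\lfloor m/q\rfloor+1$ at every state. Both constants are optimal over Riemannian output spaces. Under Assumption 2, backstepping preserves the Euclidean guarantees on compact sets of initial states.

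Three questions remain open. In $\mathbb R^m$, the best single-controller constant is only located between $2m-1$ and $2m$, and for $q\ge2$ dividing $m$ the best library constant is only located between $2m/q-1$ and $2m/q+1$. The construction gives no bound on feedback gains or polynomial degrees. Finally, Theorem 2 uses unconstrained inputs, so the corresponding constants under fixed actuator limits are still to be determined.
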